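# Privately Counting Beyond Partial Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pure differentially private counting, with fixed $\varepsilon$ and squared $\ell_2$ error, when each record consists of $d$ bits satisfying public constraints. Partial orders are the case where every constraint is an implication. We classify every finite constraint language that contains implication. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, going beyond partial orders in any way makes the $K$-norm mechanism intractable and leaves all efficient additive noise a factor $d^{2-o(1)}$ from optimal in the worst case. For 2-CNF and two related classes, a data-dependent mechanism nevertheless comes within a factor $\mathrm{polylog}(nd)$ of optimal on $n$ records. For every other language, all efficient mechanisms lose a factor $d^{\Omega(1)}$, unless SAT has subexponential circuits.

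## 1 Introduction

Public constraints on records can greatly reduce the noise needed for differential privacy (DP) [DMNS06]. Joseph, Ribero, and Yu [JRY24] study this for sums of binary records that obey a partial order. Their running example is a survey in which a "yes" to a follow-up question $v$ requires a "yes" to an earlier question $u$, so that $x_v\le x_u$. They propose the $K$-norm mechanism whose ball is the convex hull of the valid records and their negations.

Surveys use other rules too. A question may be asked only after a "no", which gives the *exclusion* $x_u+x_v\le1$. It may be asked after a "yes" to either of two questions, which gives the *disjunctive prerequisite* $x_v\le x_u\vee x_{u'}$. Software conflicts and alternative course prerequisites have the same forms. Valid records are easy to find and to recognize under both rules, so one might expect efficient near-optimal counting to extend to them. We determine how far it extends.

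### 1.1 Contributions

Fix a finite set $\Gamma$ of allowed constraint types that includes implication. We compare polynomial-time $\varepsilon$-DP mechanisms with the best worst-case error of any $\varepsilon$-DP mechanism. The table gives the ratio for the three classes of Definition 2.3.

| $\Gamma$ | Example | Efficient additive noise | Any efficient mechanism |
|---|---|---|---|
| order language | implications | $\mathrm{polylog}(d)$ | $\mathrm{polylog}(d)$ |
| tame, not an order language | add exclusions | at least $d^{2-o(1)}$ (†) | $\mathrm{polylog}(nd)$ |
| not tame | add disjunctive prerequisites | at least $d^{2-o(1)}$ (†) | at least $d^{\Omega(1)}$ (‡) |

Here $n$ is a public bound on the database size. Entries (†) assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Entry (‡) assumes that, for some $\gamma>0$, SAT on inputs of length $k$ has no circuits of size $2^{k^\gamma}$.

Under (†), partial orders are exactly where the approach of [JRY24] ends (Theorem 4.1). For every larger language, the induced norm ball cannot be sampled even approximately, and additive noise essentially falls back to the $O(d^2)$ ratio of the Laplace mechanism.

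Additive noise is optimal when running time is ignored. The middle row shows that it can be far from optimal among efficient mechanisms (Theorem 3.3).

Our main technical result is the last entry (Theorem 5.4). It uses no cryptographic assumption, and it holds for acyclic surveys in which each rule has at most two alternatives.

### 1.2 Related Work

Hardt and Talwar [HT10] introduced the $K$-norm mechanism and the packing argument. Bhaskara et al. [BDKT12] showed that additive noise suffices, and came within an $O(\log^2d)$ factor of optimal error given oracle access to the ball. The first row of the table is essentially a consequence of their work, and we include a direct proof. For the other rows, Theorem 4.1 shows that this approach cannot be made efficient. Fast samplers for other special balls appear in [JY24], and Chen et al. [CNS26] give efficient pure DP algorithms for several structured problems. A single chain is continual counting, where the binary tree mechanism [DNPR10, CSS11] is optimal [HL26].

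Earlier hardness results for counting queries [DNRRV09, UV11, Ull13, KMUZ16] use cryptographic assumptions and also cover approximate DP. They concern synthetic data or queries built from cryptographic schemes, and they do not classify constraint languages. Our classification is in the style of Schaefer [Sch78]. It differs from private Max-CSP [DLM+26], where the constraints themselves are the private data.

Our main reduction borrows two ideas. One is fingerprinting [BUV14, SU16]. The other is that group privacy turns a private algorithm into a solver with small success probability [GH22]; see also [WR26]. Our mechanism borrows the binary tree, adaptive reweighting of users and coordinates [GGK+20, ALNP24], and chain partitions, which also appear in private isotonic regression [GKKM22].

We do not use the $O(d^2)$ sampler of [JRY24], because the insertion procedure in their Lemma 3.14 need not be uniform. Take $a\prec c$ with $b$ incomparable to both, and insert $c$ last. The six arrangements of $a,b$ are equally likely, but the list $(b,a)$ leaves two placements for $c$ while $(a,b)$ leaves three. The resulting probabilities are $1/12$ and $1/18$.

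## 2 Preliminaries

### 2.1 Differential Privacy

Throughout, $\varepsilon\in(0,1]$ is a fixed rational, and hidden constants may depend on $\varepsilon$ and $\Gamma$. A mechanism is $\varepsilon$-DP if adding or removing one record changes the probability of any output event by a factor of at most $e^\varepsilon$. We use adaptive composition and group privacy without comment.

We write $\mathrm{Lap}(\beta)$ for the integer Laplace distribution, with mass proportional to $e^{-|z|/\beta}$. Its variance is at most $2\beta^2$, and its magnitude exceeds $\tau$ with probability at most $2e^{-\tau/\beta}$. For rational $\beta$ it can be sampled exactly in expected polynomial time [CKS20]. If each record changes integer counts by a vector $\Delta$ with $\sum_v\xi_v|\Delta_v|\le1$, then adding $\mathrm{Lap}(1/(\varepsilon\xi_v))$ to each count $v$ is $\varepsilon$-DP.

### 2.2 Constrained Data

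A *language* $\Gamma$ is a finite set of Boolean relations. We always assume that it contains the implication $x\le y$. A *formula* $\varphi$ is a conjunction of relations from $\Gamma$ applied to $d$ variables. Its solutions are the *records*, which we also view as sets. A database $X$ is a finite multiset of records, and $T(X)=\sum_{x\in X}x$.

**Definition 2.1.** The *error* of a mechanism $\mathcal M$ on $X$ is $\mathbb E\|\mathcal M(X)-T(X)\|_2^2$. We write $\mathrm{OPT}(\varphi)$ for the infimum, over $\varepsilon$-DP mechanisms, of the supremum of the error over all databases.

**Definition 2.2.** An *efficient mechanism* takes $\varphi$, a bound $n$, and $X$, and runs in expected time $\mathrm{poly}(d,n,|X|)$. It must be $\varepsilon$-DP in $X$ for all $\varphi$ and $n$. It has *ratio* $\rho$ if its error is at most $\rho\cdot\mathrm{OPT}(\varphi)$ whenever $|X|\le n$. It is *additive noise* if it outputs $T(X)+Z$, where $Z$ is sampled from $\varphi$ alone in expected time $\mathrm{poly}(d)$.

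**Definition 2.3.** $\Gamma$ is an *order language* if each of its relations is a conjunction of unit clauses and implications. It is *tame* if all of its relations are conjunctions of clauses from one of the following classes:

- (a) clauses with at most two literals;
- (b) unit clauses, implications, and clauses with only negative literals;
- (c) unit clauses, implications, and clauses with only positive literals.

**Fact 2.4** ([Pos41]; see [CKZ08]). $\Gamma$ is an order language if and only if its relations are closed under coordinatewise AND and OR. If $\Gamma$ is not tame, then one of $x\wedge y\to z$ and $x\to y\vee z$ is definable from $\Gamma$ and the constants $0,1$ by conjunction and existential quantification.

The second statement is read off Post's lattice. The operations preserving $\Gamma$ and the constants form a clone of monotone idempotent functions. Such a clone either contains one of majority, $x\wedge(y\vee z)$, and $x\vee(y\wedge z)$, which give cases (a)–(c), or consists only of conjunctions or only of disjunctions.

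### 2.3 Shattered Sets

A random vector $Z$ is *private for* a set $S$ if, for each $x\in S$, the laws of $Z$ and $Z+x$ agree within a factor $e^\varepsilon$. Thus $T(X)+Z$ is $\varepsilon$-DP exactly when $Z$ is private for the records. The next two lemmas are versions of results in [BDKT12] and [HT10], and are proved in Appendix A.

**Lemma 2.5.** Some $Z$ that is private for the records has $\mathbb E\|Z\|_2^2\le\mathrm{OPT}(\varphi)$.

**Lemma 2.6.** Let $Z\in\mathbb R^k$ be private for $\{0,1\}^k$. Then $\mathbb P[|Z_v|\ge1/2]\ge1/4$ for each $v$, and $\mathbb E\|Z\|_1\ge k^2/512$. If $k\ge16$, then $\mathbb P[\|Z\|_1<k^2/256]\le e^{-k/16}$.

A set $A$ of variables is *shattered* if the records realize every pattern on $A$. Write $b(A)=\sum_{v\in A}b_v$ and $h=\sum_{i\le d}1/i$.

**Lemma 2.7.** Let $V$ be the set of variables that equal $1$ in some record. Then $\mathrm{OPT}(\varphi)\ge|V|/16$. Moreover, there are *budgets* $b\in(0,1]^V$ with $b(A)\le1$ for every shattered $A$ and $\sum_vb_v^{-2}\le(512h)^2\,\mathrm{OPT}(\varphi)$.

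*Proof.* Take $Z$ from Lemma 2.5 and let $\sigma_v^2=\mathbb EZ_v^2$. Each singleton in $V$ satisfies the hypothesis of Lemma 2.6, so $\sigma_v\ge1/4$. Let $A$ be shattered. Applying Lemma 2.6 to the $k$ elements of $A$ with smallest $\sigma_v$ shows that the $k$th smallest value is at least $k/512$. Set $b_v=1/(512h\sigma_v)$. ∎

## 3 An Efficient Mechanism for Tame Constraints

We cannot compute the budgets of Lemma 2.7, because shattered sets include the independent sets of a graph. We instead compete with them implicitly, using the records in the database.

### 3.1 Summing Sets with Unknown Budgets

**Lemma 3.1.** Given $n\ge2$ and a rational $\varepsilon_0\le1$, Algorithm 1 is an efficient $\varepsilon_0$-DP mechanism for summing arbitrary subsets $S_i\subseteq[N]$. Suppose there are at most $n$ sets, and some $b\in(0,1]^N$ has $b(S_i)\le1$ for all $i$. Then the error is at most $\varepsilon_0^{-2}\,\mathrm{polylog}(nN)\,\Phi$, where $\Phi=\sum_vb_v^{-2}$.

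**Algorithm 1.** Let $\varepsilon'$ be $\varepsilon_0$ divided by twice the total number of rounds, and let $L=\lceil10\ln(nN)/\varepsilon'\rceil$. Each user's *pending* set starts as $S_i$, and the estimate starts at zero. Run one phase for each $s=2^{\lceil\log_2N\rceil},\dots,2,1$:

1. Set $U=[N]$. User $i$ takes the pending set as an *active* set $A_i$ and starts a *deferred* set $D_i=\emptyset$.
2. For rounds $j=0,\dots,\lfloor\log_2n\rfloor$, with $n_j=n2^{-j}$:
   - (a) For $v\in U$, let $c_v=\#\{i:v\in A_i\}$ and release $\hat c_v=c_v+\mathrm{Lap}(s/\varepsilon')$.
   - (b) Remove from $U$ each $v$ with $\hat c_v<2sL$. Users move these elements from $A_i$ to $D_i$.
   - (c) For $v\in U$, set $w_v=\lceil\hat c_v^{1/3}\rceil$ and $\xi_v=n_j/(4Ww_v)$, where $W=\sum_{v\in U}w_v^2$.
   - (d) Users with $\xi(A_i)\le1$ *report*. Add the sum of their active sets to the estimate, with noise $\mathrm{Lap}(1/(\varepsilon'\xi_v))$ at each $v\in U$. These users set $A_i=\emptyset$.
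3. If $|D_i|\le s/2$, it becomes the pending set. Otherwise $D_i$ is *dropped* and the pending set is empty.

Output the estimate, clamped to $[0,n]^N$.

*Proof of Lemma 3.1.* A user's state depends only on that user's set and on earlier releases. Active sets have size at most $s$, so steps (a) and (d) are each $\varepsilon'$-DP. Composition gives privacy.

Condition on all noise in step (a) having magnitude at most $sL$. Because of the clamping, the complementary event contributes $O(1)=O(\Phi)$ to the error. After step (b), every $v\in U$ has $c_v\ge1$ and $\hat c_v/2\le c_v\le3\hat c_v/2$. Hence
$$\sum_i\xi(A_i)=\sum_{v\in U}c_v\xi_v\le\tfrac38n_j.$$
So at most $n_j/2$ users fail to report. By induction, at most $n_j$ active sets are nonempty in round $j$, and none is nonempty after the last round. Every element of every $S_i$ is therefore reported once or dropped.

We next bound the noise in step (d). We have $\sum_{v\in U}c_vb_v\le n_j$, so Hölder's inequality gives
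$$W=O\Big(\sum_{v\in U}c_v^{2/3}\Big)=O\big(n_j^{2/3}\Phi^{1/3}\big).$$
Thus $\sum_v\xi_v^{-2}=16W^3/n_j^2=O(\Phi)$, and the noise has expected squared norm $O(\Phi/\varepsilon'^2)$.

Finally, let $e_v$ count the sets dropped in phase $s$ that contain $v$. A coordinate is deferred at most once per phase, at a time when $c_v<3sL$, so $e_v\le3sL$. Let $J=\{v:b_v\le4/s\}$, so that $|J|\le16\Phi/s^2$. Each $S_i$ has fewer than $s/4$ elements outside $J$, so at least half of each dropped set lies in $J$. Therefore
$$\sum_ve_v^2\le3sL\cdot2\sum_{v\in J}e_v\le18s^2L^2|J|\le288L^2\Phi.$$
The total error vector is a sum of $\mathrm{polylog}(nN)$ vectors of these two kinds. ∎

### 3.2 From Filters to Sets

A *filter* of a poset is an upward closed set. For a chain $C=(v_1\succ v_2\succ\cdots)$, write $\mathrm{pos}_C(v_i)=i$. We need a cover by chains in which a filter is cheap whenever its antichains are cheap.

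**Lemma 3.2.** Let $P$ be a poset on at most $d$ elements, and let $Q=2h\lceil\log_2d\rceil+1$. In polynomial time we can find weights $p_C\ge0$ on polynomially many chains such that $\sum_{C\ni v}p_C=1$ for all $v$, and the vector
$$y_v=\sum_{C\ni v}p_C/\mathrm{pos}_C(v)$$
is $Q$ times a convex combination of indicators of antichains.

*Proof.* By Stanley's description of the chain polytope [Sta86], it suffices to ensure $y(C')\le Q$ for every chain $C'$. Fix a distribution over chains $C'$, and let $w_v=\mathbb P[v\in C']$. By the minimax theorem, it suffices to find a partition into chains with $\sum_vw_v/\mathrm{pos}(v)\le Q$.

Every antichain has $w$-weight at most $1$. By Dilworth's theorem, the elements with $w_v\in(2^{-k-1},2^{-k}]$ therefore split into at most $2^{k+1}$ chains. Each of these contributes at most $2^{-k}h$. Use these chains for $0\le k<\lceil\log_2d\rceil$. The remaining elements have $w_v\le1/d$, and as singletons they contribute at most $1$.

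To compute $p$, represent it as a flow on pairs $(v,i)$, with arcs $(u,i)\to(v,i+1)$ for $u\succ v$. Paths start in layer $1$ and may stop anywhere. The vector $y$ is linear in the flow. The chain constraints say that there are potentials $y_v\le\pi_v\le Q$ with $\pi_v\ge\pi_u+y_v$ for $u\succ v$. Solve this linear program and decompose the flow into paths. ∎

**Theorem 3.3.** If $\Gamma$ is tame, some efficient mechanism has ratio $\mathrm{polylog}(nd)$. If $\Gamma$ is an order language, some efficient additive noise has ratio $\mathrm{polylog}(d)$.

*Proof.* Assume $\varphi$ is satisfiable and $n,d\ge2$.

*Normal form.* Satisfiability is in $\mathsf P$ in each tame case, so we can find and substitute the constant variables. Then flip some of the remaining variables. In case (a), flip those that equal $1$ in a fixed record. In case (b), flip none, and in case (c), flip all. Only implications and negative clauses remain.

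One noisy count of $|X|$ undoes the flips and answers the variables that are always $1$. By Lemma 2.7, this adds error $O(\mathrm{OPT})$.

The implications define a preorder. Order each of its equivalence classes arbitrarily to get a poset $P$, so that all records are filters of $P$. Every antichain $A$ contained in a record $F$ is shattered. Indeed, the variables implied by any $A'\subseteq A$ form a subset of $F$, so they form a record, and this record meets $A$ exactly in $A'$.

Take $b$ from Lemma 2.7, and let $\Phi=\sum_{v\in P}b_v^{-2}$. By Lemma 3.2, every record $F$ satisfies $\sum_{v\in F}b_vy_v\le Q$.

*The cover.* Let $\lambda=\lceil10\ln(nd)\rceil$, and keep each chain independently with probability $\min(1,\lambda p_C)$. Define
$$\mathrm{cost}(F)=\sum_{C\text{ kept}}\ \sum_{v\in F\cap C}b_v/\mathrm{pos}_C(v).$$
This has mean at most $\lambda Q$, and its independent terms lie in $[0,Q]$. By Chernoff bounds, the following hold except with probability $O((nd)^{-9})$:

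- every element lies in between $1$ and $6\lambda$ kept chains;
- every record in $X$ has cost at most $6\lambda Q$.

We clamp the output to $[0,n]$, so failure adds $O(1)$ error. The cover does not depend on $X$, so failure does not affect privacy.

*Encoding.* A record $F$ meets a kept chain $C$ in a prefix. Split this prefix into dyadic intervals, with at most one of each length $2^\ell$. Let $S_\ell(F)$ be the set of intervals of length $2^\ell$ obtained over all kept chains.

Run Algorithm 1 on the sets $S_\ell(F)$ for each $\ell$, dividing the privacy budget evenly. Estimate the count of $v$ by fixing a kept chain through $v$ and adding the estimates of its dyadic intervals that contain $v$.

For an interval $I$ of $C=(v_1,v_2,\dots)$ that has length $2^\ell$ and ends at position $a2^\ell$, define
$$b_I=\frac1{6\lambda Q}\cdot\frac1{a2^\ell}\sum_{i\le a2^\ell}b_{v_i}.$$
If $I\in S_\ell(F)$, then all these $v_i$ lie in $F$. Hence $b(S_\ell(F))\le\mathrm{cost}(F)/(6\lambda Q)\le1$. By convexity of $z\mapsto z^{-2}$,
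$$\sum_{|I|=2^\ell}2^\ell b_I^{-2}\le(6\lambda Q)^2\sum_{C\text{ kept}}\sum_a\frac1a\sum_{v\in C}b_v^{-2}\le(6\lambda Q)^2\cdot6\lambda h\,\Phi.$$
Each interval estimate is used for at most $2^\ell$ variables, and each variable uses $O(\log d)$ estimates. Lemma 3.1 now bounds the error by $\mathrm{polylog}(nd)\,\Phi\le\mathrm{polylog}(nd)\,\mathrm{OPT}$.

*Order languages.* Here no flips are needed, and $P$ itself is a record. So $b$ satisfies $b(A)\le1$ for all antichains $A$. We can minimize $\Phi$ under these constraints to within a factor of $2$, since a maximum-weight antichain is computable in polynomial time.

Use these known budgets, and take $n=2$ in the definition of $\lambda$. Redraw the cover until both conditions above hold for $F=P$. They then hold for every record. Replace Algorithm 1 by noise $\mathrm{Lap}(O(\log d)/b_I)$ on each interval count, and do not clamp. Reconstruction is linear, so the result is additive noise, and the same calculation bounds its error. ∎

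## 4 Additive Noise Beyond Partial Orders Is Inefficient

The *induced norm ball* of $\varphi$ is the convex hull of the records and their negations, viewed inside its linear span.

**Theorem 4.1.** Suppose that $\Gamma$ is not an order language and $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

1. For every $\gamma>0$, no efficient additive noise has ratio $O(d^{2-\gamma})$.
2. No polynomial-time algorithm samples the induced norm ball within total variation distance $1/3$, even after coordinates are rounded to multiples of $1/d$.

*Proof.* For every $\beta>0$, it is NP-hard to distinguish $k$-vertex graphs with independence number $\alpha\ge k^{1-\beta}$ from those with $\alpha\le k^\beta$ [Hås99, Zuc07]. We encode such a graph as a formula.

By Fact 2.4, some $R\in\Gamma$ is not closed under OR or not closed under AND. Suppose first that $a,a'\in R$ but $a\vee a'\notin R$. Introduce variables $\bot,\top$, and impose $\bot\le z\le\top$ for every other variable $z$. Every record is then all zeros, all ones, or has $(\bot,\top)=(0,1)$.

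Define $R'(x,y)$ by substituting $\bot,\top,x,y$ into the positions of $R$ where $(a,a')$ equals $(0,0),(1,1),(1,0),(0,1)$, respectively. When $(\bot,\top)=(0,1)$, this constraint says either $x+y\le1$ or $x+y=1$. Give each vertex $v$ a variable $x_v$.

- In the first case, impose $R'(x_u,x_v)$ for each edge $uv$.
- In the second case, add variables $\bar x_v$ with $R'(x_v,\bar x_v)$, and impose $x_u\le\bar x_v$ for each edge $uv$.

In both cases $d=\Theta(k)$, and a maximum independent set $A$ is shattered. The linear map $\pi(x)=(x_v-x_\bot)_v$ sends the records onto the indicators of independent sets. If $R$ instead fails to be closed under AND, complement all bits in this construction and use $\pi(x)=(x_\top-x_v)_v$.

Each bit of a record is a fixed signed sum of at most two entries of $(\pi(x),x_\bot,x_\top)$. This vector has $\ell_1$ norm at most $\alpha+2$, so Laplace noise gives $\mathrm{OPT}=O(k\alpha^2)$.

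For part 1, take $\beta=\gamma/6$ with $\gamma<1$, and draw one noise vector $Z$. If $\alpha\le k^\beta$, the assumed ratio gives $\mathbb E\|Z\|_2^2=O(k^{3-2\gamma/3})$. If $\alpha\ge k^{1-\beta}$, Lemma 2.6 gives
$$\|Z\|_2^2\ge\|Z_A\|_1^2/\alpha=\Omega(k^{3-\gamma/2})$$
with probability $1-o(1)$. So $\|Z\|_2$ distinguishes the two cases.

For part 2, take $\beta=1/4$ and let $z$ be uniform in the ball. We always have $\|\pi(z)\|_1\le\alpha$. The $K$-norm noise is $\varrho z$, where $\varrho$ is an independent Gamma variable of shape at most $d+1$ and rate $\varepsilon$ [HT10]. So $\pi(\varrho z)_A$ is private for $\{0,1\}^A$. If $\alpha\ge k^{3/4}$, then with probability $1-o(1)$ we have $\varrho=O(k)$ and, by Lemma 2.6, $\|\pi(z)\|_1=\Omega(k^{1/2})$. Rounding changes this norm by $O(1)$, so it distinguishes the two cases. ∎

For tame $\Gamma$, the exponent $2$ is tight. Laplace noise on the set $V$ of Lemma 2.7 has error $O(|V|^3)$, and hence ratio $O(d^2)$.

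## 5 Disjunctive Prerequisites Are Hard for Every Mechanism

A *disjunctive survey* is a formula whose constraints have the forms $x_v\le x_u$ and $x_v\le x_u\vee x_{u'}$, where $u$ and $u'$ precede $v$ in a fixed order. We complement all bits, so that these become *rules* $u\to v$ and $u\wedge u'\to v$.

We hide solutions of SAT instances inside a few long records. A mechanism that knew these records could count each one directly. Fingerprinting will show that an accurate mechanism must effectively know them. The difficulty is that solutions of rules are closed under intersection, so fragments of hidden records can also be records, and too many fragments would make OPT large. We use an erasure code to ensure that any sizable fragment forces the rest.

### 5.1 The Construction

An *instance* is a SAT formula $\psi$ described by $\kappa$ bits that has exactly one solution. We pad this solution to a nonzero $x\in\mathbb F_2^\kappa$. Set $K=2\kappa$, $s=4\kappa$, and $D=\kappa^4$. We fix two combinatorial objects, nonuniformly in $\kappa$.

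First, there is a constant $\delta>0$ with the following property for all large $\kappa$. Some set of at most $\kappa$ parity checks on $K$ positions is such that each nonempty set of at most $\delta K$ positions meets some check exactly once. This is the unique-neighbor property of expander codes [SS96]. Let $\mathrm{Enc}:\mathbb F_2^\kappa\to\mathbb F_2^K$ be an injective linear map whose image satisfies the checks.

Second, let $t=\lceil\delta^{-1}\ln(2D)\rceil$. There are sets $S_1,\dots,S_D\subseteq[K]$ of size at most $t$ such that any $s$ of them miss fewer than $\delta K$ positions. Indeed, if each consists of $t$ random draws, the failure probability is at most $D^s2^K(1-\delta)^{ts}\le2^{K-s}<1$. Choose surjective linear maps $L_j:\mathbb F_2^\kappa\to\mathbb F_2^t$ such that $L_j(u)$ determines $\mathrm{Enc}(u)$ on $S_j$.

Put $q=2^t=\mathrm{poly}(\kappa)$ and $r=qs^2$. A *cell* is a triple $(j,a,\chi)\in[D]\times\mathbb F_2^t\times\{\pm1\}$.

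The construction takes instances $\psi_1,\dots,\psi_r$ and vectors $p_i,g_{ij}\in\mathbb F_2^\kappa$ for $i\in[r]$ and $j\in[D]$. Writing $x_i$ for the solution of $\psi_i$, define
$$u_i=x_i+p_i,\qquad\chi_{ij}=(-1)^{\langle g_{ij},x_i\rangle},\qquad H_i=\{(j,L_j(u_i),\chi_{ij}):j\in[D]\}.$$
For $w\in\mathbb F_2^K$, let $H(w)=H_i$ for the least $i$ with $w=\mathrm{Enc}(u_i)$, and let $H(w)=\emptyset$ if there is none. We can compute $H(w)$ in polynomial time without knowing any $x_i$: decode $w$, subtract each $p_i$, and test the result against $\psi_i$.

A set $Y$ of cells *asserts* values at positions. Each $(j,a,\chi)\in Y$ asserts the values that $a$ determines on $S_j$. Then, repeatedly, any choice of asserted values at all but one position of a check asserts the value at the last position that satisfies the check.

**Definition 5.1.** $Y$ is *complete* if every position has an asserted value. It is *bad* if one of the following holds:

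- it has two cells with the same $j$;
- it asserts both values at some position;
- it is complete, asserts a single word $w$, and $Y\not\subseteq H(w)$.

$Y$ *forces* a cell $e$ if it is bad, or if it is complete, asserts a single word $w$, and $e\in H(w)$.

Badness and completeness are preserved by enlarging $Y$. Every $Y$ with $|Y|\ge s$ is bad or complete. Indeed, if it is not bad, its cells cover all but fewer than $\delta K$ positions, and the checks fill in the rest one at a time.

The predicate "$Y$ forces $e$" has a monotone circuit of size $\mathrm{poly}(\kappa)$. Use one wire for each pair of a position and a value, and propagate for $2K$ rounds. Then evaluate membership and nonmembership in $H(w)$ from these wires using De Morgan's laws. This last step needs to be correct only when exactly one value is asserted at each position. The empty set forces nothing, so constants can be eliminated from the circuit.

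**The formula.** Order the cells arbitrarily. Give each cell $e$ a chain of $\Lambda$ *heavy* variables $e^1\to\cdots\to e^\Lambda$, and call $e$ *on* if $e^\Lambda=1$. Let $Y_e$ be the set of cells before $e$ that are on. Implement the circuit for "$Y_e$ forces $e$" with one *light* variable per gate. An OR gate uses two rules $u\to v$, and an AND gate uses one rule $u\wedge u'\to v$. Add a rule from the output to $e^1$. In every record, a forced cell then has all of its heavy variables equal to $1$. The complement of this formula is a disjunctive survey.

For a language $\Gamma$ that is not tame, replace each three-variable rule by its definition from Fact 2.4, in either the original or the complemented bits. Then replace the constants by $\bot,\top$ as in Section 4. All new variables are light. The only new patterns on the heavy variables are all zeros and all ones.

In either case, pad the number of light variables to some $G=\mathrm{poly}(\kappa)$, which does not depend on $\Lambda$. Set $\Lambda=G^3$. Then $d=2qD\Lambda+G=\kappa^{\Theta(1)}$.

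If the $u_i$ are distinct, each $H_i$ gives a record. Set the heavy variables of its cells to $1$, the other heavy variables to $0$, and the gates to their true values. This is valid because subsets of $H_i$ assert only values of $\mathrm{Enc}(u_i)$, are never bad, and force only cells of $H_i$.

### 5.2 The Optimal Error Is Small

**Lemma 5.2.** $\mathrm{OPT}(\varphi)=O(rD\Lambda\log^3d)$.

*Proof.* List the heavy variables in order. For each $i$, also form the sublist belonging to the cells of $H_i$. Fix a record. As $e$ advances, $Y_e$ passes through up to three periods.

1. $Y_e$ is neither complete nor bad. At most $s$ cells of this period are on, and each contributes one interval of ones.
2. $Y_e$ is complete and not bad. Its word $w$ is fixed, and the cells of $H(w)$ in this period are all ones. At most one other cell is on, since such a cell ends the period.
3. $Y_e$ is bad. All remaining heavy variables are ones.

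So the heavy part of a record is a disjoint union of at most $s+2$ intervals of the full list and at most one interval of one sublist. Fix such a decomposition for every record.

Split each interval into $O(\log d)$ dyadic intervals of its own list. Add noise $\mathrm{Lap}(O(s\log d))$ to the dyadic counts of the full list, and $\mathrm{Lap}(O(\log d))$ to those of the sublists. Each position of each list sums $O(\log d)$ independent noisy counts. The resulting error is
$$O\big((qD\Lambda s^2+rD\Lambda)\log^3d\big).$$
Laplace noise on the light variables costs $O(G^3)$. Undoing a complement with a noisy count of $|X|$ costs $O(d)$. Since $r=qs^2$ and $\Lambda=G^3$, the lemma follows. ∎

### 5.3 Accurate Mechanisms Find Solutions

We use the Goldreich–Levin theorem [GL89]. Given oracle access to $f:\mathbb F_2^\kappa\to\{\pm1\}$, one can output in time $\mathrm{poly}(\kappa/\theta)$ a list that, with probability at least $1/2$, contains every $x$ with $|\mathbb E_gf(g)(-1)^{\langle g,x\rangle}|\ge\theta$.

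**Lemma 5.3.** Suppose an efficient mechanism has ratio $O(d^c)$ on these formulas when $n=d$, for a constant $c>0$. Let $m=\lceil d^c\rceil$ and $\ell=2m$. Suppose that $\kappa$ is large and $\ell\le\kappa$. Then for every distribution $\mu$ on instances, some circuit of size $\kappa^{O(\ell)}$ solves an instance drawn from $\mu$ with probability $\kappa^{-O(\ell)}$.

*Proof.* Draw the $\psi_i$ independently from $\mu$, and draw all $p_i$ and $g_{ij}$ uniformly. The $u_i$ and $\chi_{ij}$ are then independent and uniform. The event $\mathcal E$ that the $u_i$ are distinct has probability at least $1-r^22^{-\kappa}$.

Let $X$ contain $m$ copies of the record of each $H_i$, so $|X|=mr\le d$. Outside $\mathcal E$ this database may be invalid, and we replace the output on any invalid database by $0$. On $\mathcal E$, Lemma 5.2 bounds the error by $o(m^2rD\Lambda)$.

*Step 1: the output correlates with some hidden record.* Let
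$$\sigma(j,a)=\sum_{i:\,L_j(u_i)=a}\chi_{ij}.$$
This is $1/m$ times the difference between the counts of cells $(j,a,+1)$ and $(j,a,-1)$. Estimate it by $\hat\sigma(j,a)$, averaging the output over the $\Lambda$ variables of each cell. Complementing the bits only negates this difference. We get
$$\mathbb E\Big[1_{\mathcal E}\sum_{j,a}(\hat\sigma(j,a)-\sigma(j,a))^2\Big]=o(rD)=o(qDs^2).$$

Each $\sigma(j,a)$ is a sum of independent symmetric terms, with $\mathbb E\sigma^2=s^2$ and $\mathbb E\sigma^4\le4s^4$. Hölder's inequality gives $\mathbb E|\sigma|\ge s/2$.

Let $z(j,a)\in\{\pm1\}$ be the sign of $\hat\sigma(j,a)$. Then $z\sigma\ge|\sigma|-2|\hat\sigma-\sigma|$, so Cauchy–Schwarz gives
$$\mathbb E\Big[1_{\mathcal E}\sum_{j,a}z(j,a)\sigma(j,a)\Big]\ge\big(\tfrac12-o(1)\big)qDs.$$
The sum equals $D\sum_i\mathrm{sc}_i(z)$, where
$$\mathrm{sc}_i(z)=\frac1D\sum_j\chi_{ij}\,z(j,L_j(u_i)).$$
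Hence some $i$ has $\mathbb E[1_{\mathcal E}\,\mathrm{sc}_i(z)]\ge1/(4s)$. Fix this $i$.

*Step 2: remove that record.* Define $z'$ in the same way as $z$, but delete the $m$ copies of record $i$ from $X$. Computing $z'$ does not require $x_i$. Since $\ell$ is even and $\ell\ge\varepsilon m$, group privacy and Jensen's inequality give
$$\mathbb E[\mathrm{sc}_i(z')^\ell]\ge e^{-\varepsilon m}\,\mathbb E[1_{\mathcal E}\,\mathrm{sc}_i(z)^\ell]\ge(12s)^{-\ell}=:2\theta.$$

The left side is the average, over $(j_1,\dots,j_\ell)\in[D]^\ell$, of $\mathbb E\Pi$, where
$$\Pi=\prod_{k=1}^\ell\chi_{ij_k}\,z'(j_k,L_{j_k}(u_i)).$$
The fraction of tuples in which every index has even multiplicity is at most $(\ell/D)^{\ell/2}\le\kappa^{-3\ell/2}\le\theta$. So some tuple has $\mathbb E\Pi\ge\theta$ and contains an index $j^*$ of odd multiplicity. Fix this tuple. By Markov's inequality, we may stop the mechanism after $\mathrm{poly}(\kappa)/\theta$ steps and still have $\mathbb E\Pi\ge\theta/2$.

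*Step 3: decode.* Write $g=g_{ij^*}$. Fix all randomness other than $\psi_i$ and $g$ so that $\mathbb E\Pi\ge\theta/2$ still holds. Hardwire it, together with the solutions of the other instances. With probability at least $\theta/4$ over $\psi_i$, we have $\mathbb E_g\Pi\ge\theta/4$.

For such $\psi_i$, neither the values $a_k=L_{j_k}(u_i)$ nor the signs $\chi_{ij}$ with $j\ne j^*$ depend on $g$. So the function
$$f(g)=\prod_{k=1}^\ell z'(j_k,a_k)$$
satisfies $|\mathbb E_gf(g)(-1)^{\langle g,x_i\rangle}|\ge\theta/4$. Given $\psi_i$ and the $a_k$, we can evaluate $f(g)$ by building the formula and running the mechanism.

Try all $q^\ell$ choices of $(a_k)$, apply Goldreich–Levin to each, and test the candidates against $\psi_i$. This solves $\psi_i\sim\mu$ with probability at least $\theta/8$, and fixing the coins gives a circuit. Both $q^\ell$ and $1/\theta$ are $\kappa^{O(\ell)}$. ∎

**Theorem 5.4.** Suppose that, for some $\gamma>0$, SAT on inputs of length $k$ has no circuits of size $2^{k^\gamma}$. Then for every language $\Gamma$ that is not tame, there is $c>0$ such that no efficient mechanism has ratio $O(d^c)$, even when $n=d$. The same holds when the formulas are restricted to disjunctive surveys.

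*Proof.* Suppose such a mechanism exists for a small $c$. Since $d=\kappa^{\Theta(1)}$, we have $\ell=\kappa^{O(c)}\le\kappa$. Apply Lemma 5.3 repeatedly, taking $\mu$ uniform on the instances not yet solved. There are at most $2^\kappa$ instances, so $\kappa^{O(\ell)}$ rounds solve them all. Run all the resulting circuits and test their outputs. This gives one circuit of size $2^{\kappa^{O(c)}}$ that solves every instance.

The Valiant–Vazirani reduction [VV86], with its coins fixed nonuniformly, maps a SAT input of length $k$ to polynomially many formulas of length $\kappa=k^{O(1)}$. One of them is an instance if the input is satisfiable, and none is satisfiable otherwise. So SAT has circuits of size $2^{k^{O(c)}}$. For small enough $c$, this contradicts the assumption. ∎

## 6 Discussion

Under the stated assumptions, efficient near-optimal additive noise ends at partial orders, and efficient near-optimal counting ends at tame constraints. We have not optimized the logarithmic factors in Theorem 3.3 or the exponent in Theorem 5.4.

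Two cases remain open. Languages without implication, such as linear equations over $\mathbb F_2$, are outside our classification. Also, the proof of Theorem 5.4 uses events of probability $\kappa^{-O(\ell)}$, so it does not apply to approximate DP with inverse polynomial $\delta$. Disjunctive surveys may be tractable in that setting.

## A Preliminary Proofs

*Proof of Lemma 2.5.* For each integer $B\ge1$, take an $\varepsilon$-DP mechanism $\mathcal M$ with worst-case error at most $\mathrm{OPT}+1/B$. Let $X$ contain each record with an independent multiplicity uniform in $[B]$, and put $Z_B=\mathcal M(X)-T(X)$.

Fix a record $x$ and a continuous $f:\mathbb R^d\to[0,1]$. The laws of $X$ and $X+x$ are at total variation distance $1/B$. So $\mathbb Ef(\mathcal M(X+x)-T(X))$ is within $1/B$ of $\mathbb Ef(Z_B+x)$. By privacy, it is also within a factor $e^\varepsilon$ of $\mathbb Ef(Z_B)$.

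The $Z_B$ have bounded second moments, so a subsequence converges weakly to some $Z$ with $\mathbb E\|Z\|_2^2\le\mathrm{OPT}$. In the limit, $\mathbb Ef(Z)$ and $\mathbb Ef(Z+x)$ agree within a factor $e^\varepsilon$ for all such $f$. The same then holds for the two laws. ∎

*Proof of Lemma 2.6.* Shifting by $1$ gives $\mathbb P[|Z_v|<1/2]\le e^\varepsilon\,\mathbb P[|Z_v|\ge1/2]$. This proves the first claim, since $1+e^\varepsilon<4$. It also gives $\mathbb E\|Z\|_1\ge k/8$, which proves the second claim for $k<16$.

Now let $k\ge16$, and put $\tau=\lfloor k/16\rfloor\ge k/32$. By Hoeffding's inequality, a greedy choice gives at least $e^{k/8}$ vectors $a\in\{0,1\}^k$ at pairwise Hamming distance at least $k/4$. The open $\ell_1$ balls of radius $\tau k/8$ around the points $\tau a$ are disjoint. By privacy, each has probability at least $e^{-\tau}\,\mathbb P[\|Z\|_1<\tau k/8]$. Hence
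$$\mathbb P[\|Z\|_1<k^2/256]\le e^{\tau-k/8}\le e^{-k/16}.$$
This is the third claim. The right side is below $1/2$, so the second claim follows. ∎
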